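# Routing Permutations in $O(\alpha^{-2}\log n)$ Rounds of Disjoint Paths, with a Matching Lower Bound for Short Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that any permutation on an $n$-node graph with node expansion $\alpha$ can be routed in $O(\alpha^{-2}\log n)$ rounds, where each round consists of node-disjoint paths with $O(\alpha^{-1}\log n)$ edges. The algorithm is deterministic, runs in polynomial time, and needs no bound on the degrees. For bounded-degree networks, this improves the $O(\alpha^{-2}\log^2 n)$ bound for optical routing that follows from the Leighton–Rao theorem.

We also construct networks of maximum degree 3, with expansion of any order from $n^{-1/5}$ to a constant, in which edge-disjoint paths of that length require $\Omega(\alpha^{-2}\log n)$ rounds. This determines the worst case for short paths in that range. When paths of any length are allowed, the same networks require $\Omega(\alpha^{-2}\log n/\log(1/\alpha))$ rounds, and a factor of $\log(1/\alpha)$ remains open.

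**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]; G.2.2 [Graph Theory]

**Additional Key Words and Phrases:** Disjoint paths, expanders, multicommodity flow, optical routing

## 1. Introduction

This paper asks how many rounds of disjoint paths a network needs in order to route a permutation. The question comes from the work of Leighton and Rao [1999]. Their max-flow min-cut theorem determines the worst-case congestion of a permutation as a function of expansion. For disjoint paths, the upper and lower bounds recorded in their Section 3.20 differ by a factor of $\log^2 n$.

**1.1. The Optical Routing Problem.** Let $G=(V,E)$ be an undirected graph with $n\ge2$ nodes. A *request* is a pair of distinct nodes. A *round* is a set of requests together with edge-disjoint paths that join them. A *schedule* partitions a given set of requests into rounds. In an optical network without wavelength conversion, the rounds correspond to wavelengths.

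A set of requests is a *matching* if no node belongs to two of them. The requests of a permutation can be divided into three matchings, so it is enough to consider matchings.

We use two measures of expansion. The *flux* of $G$ is
$$\min_{0<|U|\le n/2}\frac{|\langle U,\bar U\rangle|}{|U|},$$
where $\langle U,\bar U\rangle$ is the set of edges leaving $U$. Let $\Gamma(U)$ be the set of nodes outside $U$ that have a neighbor in $U$. For $0<\alpha\le1$, we say that $G$ has *node expansion* $\alpha$ if $|\Gamma(U)|\ge\alpha|U|$ whenever $|U|\le n/2$. In bounded-degree graphs the two measures agree up to a constant factor. We write $\log$ for the logarithm to base 2.

**1.2. Prior Work.** Consider a bounded-degree graph with flux $\alpha$. Raghavan and Upfal [1994] used random walks to route any permutation in $O(\alpha^{-4}\log^2 n)$ rounds. They also gave networks that need $\Omega(\alpha^{-2})$ rounds.

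Leighton and Rao [1999, Theorem 22] provide paths whose congestion and length are both $O(\alpha^{-1}\log n)$. Coloring such paths greedily gives $O(\alpha^{-2}\log^2 n)$ rounds, which is the bound of Aumann and Rabani [1995]. Subdivided expanders need $\Omega(\alpha^{-1}\log(\alpha n))$ rounds because of congestion alone. These are the best bounds in terms of $\alpha$ and $n$ that we know of.

More is known when the expansion is large. Frieze [2001] showed that a sufficiently strong regular expander can join any $cn/\log n$ disjoint pairs by edge-disjoint paths, for a constant $c>0$. This yields $O(\log n)$ rounds. The hypothesis of strong expansion is essential, since a 3-regular expander may be unable to route a constant number of prescribed pairs. For expanders of arbitrary strength, greedy routing along short paths was studied by Kleinberg and Rubinfeld [1996] and by Kolman and Scheideler [2006].

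**1.3. Our Results.** Our upper bound is $O(\alpha^{-2}\log n)$ rounds in every graph with node expansion $\alpha$ (Theorem 4). The paths in each round are node-disjoint and have $O(\alpha^{-1}\log n)$ edges.

Our lower bound holds in graphs of maximum degree 3, with flux $\alpha$ of any order between $n^{-1/5}$ and a constant (Theorem 3). For every $L\ge2$, a schedule whose paths have at most $L\alpha^{-1}\log n$ edges may need
$$\Omega\left(\frac{\log n}{\alpha^2\,\log\min\{L,1/\alpha\}}\right)$$
rounds. The two bounds match when $L$ is a sufficiently large constant. For paths of unrestricted length they differ by $O(\log(1/\alpha))$, and we do not close this gap.

**1.4. Methods.** When almost every node has a request, one large round can be found by repeatedly deleting a shortest path, because an expander survives the deletion of a small set. Arguments of this kind are familiar; see Kleinberg and Rubinfeld [1996] and Chuzhoy and Nimavat [2019]. The difficulty lies with the later rounds. The remaining requests may be concentrated in a small region, which a few careless paths can cut off.

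We therefore spread the remaining endpoints over the graph by a flow with small $\ell_2$ and $\ell_1$ norms, and we use its throughput as a length function. The length of a path then bounds the damage that it does to the other requests. Flows of small $\ell_2$ norm were used for a different purpose by Biswal et al. [2010].

For the lower bound, we replace each node of an expander by a planar grid. Disjoint paths cannot cross inside a grid, and consequently a whole round has a short description. A counting argument shows that a random matching contains no large round.

**1.5. Organization of the Paper.** Section 2 proves the two bounds. Section 3 derives some consequences, and Section 4 lists the questions that remain.

## 2. Bounds on the Number of Rounds

We begin with the lower bound in Section 2.1. The algorithm is developed in Sections 2.2–2.4.

### 2.1. A Hard Network

Fix an integer $w\ge2$ and an even integer $N\ge\max\{w^3,N_0\}$, where $N_0$ is a sufficiently large absolute constant. Let $B$ be a simple 3-regular graph on $N$ nodes with flux at least $c_0$. Such graphs exist for an absolute constant $c_0>0$ and all large even $N$ [Bollobás 1988].

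We replace each node of $B$ by a *tile*, which has three parts.

1. The *grid* has nodes $a_{ij}$ and $b_{ij}$ for $1\le i,j\le w$. Its edges are $a_{ij}b_{ij}$, $b_{ij}a_{i,j+1}$ and $b_{ij}a_{i+1,j}$, whenever the indices are in range. This is a square grid in which every node has been split in two.
2. A *lead* is a path of $w$ new nodes. We attach a lead to each $a_{i1}$ on the left, to each $a_{1j}$ on the top, and to each $b_{iw}$ on the right. These three groups of $w$ leads are the *ports* of the tile.
3. To each $b_{wj}$ on the bottom we attach a *tail*, which is a path of $w$ new nodes, each carrying one new leaf. These $w^2$ leaves are the *terminals* of the tile.

A tile has $7w^2$ nodes. It can be drawn without crossings in a disk whose boundary is divided into four arcs. Three arcs contain the free ends of the three ports, and the fourth contains the terminals.

For each edge $xy$ of $B$, take an unused port of tile $x$ and an unused port of tile $y$. Join the free ends of their leads, in order, by $w$ edges called *links*. The resulting graph $G(w,N)$ has $n=7w^2N$ nodes and maximum degree 3.

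**Lemma 1.** *The flux $\alpha$ of $G(w,N)$ satisfies $\Omega(1/w)\le\alpha\le1/(2w)$.*

**Proof.** A tail and its leaves form a set of $2w$ nodes that is attached by one edge. This proves the upper bound.

For the lower bound, extend each row and column of a tile by the leads, tail and leaves at its ends, and call the result a *line*. Lines are connected and cover the tile. The rows are disjoint and have $4w$ nodes each. The columns are disjoint and have $5w$ nodes each. Every row meets every column.

Consider a cut with $c$ edges. Let $c_x$ count the cut edges that have an end in tile $x$, so that $\sum_x c_x\le2c$. Call $x$ *light* if $c_x<w/2$, and *heavy* otherwise.

A light tile has an uncut row and an uncut column. Hence all its uncut lines lie on one side of the cut, and we assign the tile to that side. At most $9wc_x$ of its nodes lie on the other side. We assign each heavy tile to a side arbitrarily; it has only $7w^2\le14wc_x$ nodes. In total, at most $28wc$ nodes disagree with the side of their tile.

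Two adjacent tiles are spanned by $w$ disjoint connected sets, each consisting of a line, a link and a line. If both tiles are light, one of these sets is uncut, and the two tiles are assigned to the same side. There are at most $4c/w$ heavy tiles, so at most $12c/w$ edges of $B$ join tiles of different sides.

One side is therefore assigned at most $12c/(c_0w)$ tiles. That side of the cut has at most $(84/c_0+28)wc$ nodes. □

Divide the tiles into $N/2$ *source tiles* and $N/2$ *sink tiles*. We consider requests that join a terminal of a source tile to a terminal of a sink tile. The *pattern* of a set of such requests is the matrix whose $(x,y)$ entry is the number of requests from tile $x$ to tile $y$.

The next lemma shows that few patterns can be routed in one round. Its proof is the standard reduction of curves to normal form; see, for example, Schaefer et al. [2002]. Guth et al. [2011] use counting on surfaces in a related spirit.

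**Lemma 2.** *The rounds that use at most $s$ links have at most $\binom{6N+2s}{6N}$ distinct patterns.*

**Proof.** Terminals are leaves and all degrees are at most 3. Thus the paths of a round are node-disjoint.

On the boundary of each disk, mark the terminals that the round uses and the ends of the links that it uses. The pieces of the paths inside the disk define a noncrossing perfect matching of the marked points. We call its pairs *chords*. Two linked ports have equally many marked points, which correspond in order.

We now forget the graph and keep only this diagram of ordered points and chords. The diagram has no closed loops, and following its chords from tile to tile recovers the pattern. No chord has both ends on a terminal arc, because each request involves two different tiles. Hence there are at most $2s$ chords.

Suppose that some chord has both ends on the same port arc. An innermost such chord joins consecutive points $u,u'$. The corresponding points $v,v'$ in the adjacent tile are also consecutive. They are not matched to each other, since there are no closed loops. Let $z,z'$ be their mates. Delete $u,u',v,v'$ and join $z$ to $z'$.

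The new chord can be drawn along the old chords $zv$ and $v'z'$ and the unmarked stretch of boundary between $v$ and $v'$. It therefore crosses no other chord. The operation creates no loop, preserves the pattern, and decreases the number of chords. Repeat it as long as possible. At the end, every chord joins two different arcs of its disk.

For each tile, record the number of chords between each of the six pairs of arcs. These numbers determine the final diagram. Indeed, the absence of crossings forces the order, along each arc, of the groups of chords leading to the other three arcs. It also forces the chords within each group to be nested.

The pattern is thus determined by $6N$ nonnegative integers whose sum is at most $2s$. □

Applying the lemma to a random matching gives the lower bound.

**Theorem 3.** *Let $w\ge2$, and let $N\ge\max\{w^3,N_0\}$ be even. The graph $G(w,N)$ has $n=7w^2N$ nodes, maximum degree 3 and flux $\alpha=\Theta(1/w)$. It has a matching of requests such that, for every $L\ge2$, any schedule whose paths have at most $L\alpha^{-1}\log n$ edges uses*
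$$\Omega\left(\frac{\log n}{\alpha^2\,\log\min\{L,1/\alpha\}}\right)$$
*rounds. In particular, every schedule uses $\Omega(\alpha^{-2}\log n/\log(1/\alpha))$ rounds.*

**Proof.** Let $Q=w^2N/2$. Choose the requests as a uniformly random bijection from the $Q$ source terminals to the $Q$ sink terminals.

Fix a pattern whose entries sum to $k\le Q$. At most $w^{4k}$ matchings have this pattern. Each is contained in the bijection with probability
$$\frac1{Q(Q-1)\cdots(Q-k+1)}\le\left(\frac eQ\right)^k.$$
The probability that some subset of the requests has the given pattern is therefore at most
$$\left(\frac{2ew^2}{N}\right)^k\le N^{-k/4},\tag{1}$$
since $N\ge w^3$ and $N\ge N_0$. For $k>Q$ the probability is zero.

For an integer $\lambda$ with $2\le\lambda<w$, call a round *$\lambda$-short* if each of its paths uses at most $\lambda\log N$ links. Call every round *$w$-short*. For $2\le\lambda\le w$, put
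$$x=C\log\lambda,\qquad k=\left\lceil\frac{xN}{\log N}\right\rceil\le\frac{2xN}{\log N}.$$
Here $C\ge1$ is an absolute constant chosen so that
$$x/4\ge1+6\log\bigl(e(1+x\lambda)\bigr)\qquad\text{for all }\lambda\ge2.\tag{2}$$

A $\lambda$-short round with exactly $k$ requests uses at most $2x\lambda N$ links. For $\lambda=w$, this holds because the graph has only $3wN/2$ links. By Lemma 2, such rounds have at most $(e(1+x\lambda))^{6N}$ patterns. By (1) and (2), the probability that a subset of the requests has one of these patterns is at most
$$\bigl(e(1+x\lambda)\bigr)^{6N}\,2^{-xN/4}\le2^{-N}.$$

Since $w2^{-N}<1$, some bijection avoids this event for every $\lambda$. Fix such a bijection. A subset of a $\lambda$-short round is again $\lambda$-short, so every $\lambda$-short round has fewer than $k$ requests. The number of rounds in a schedule of $\lambda$-short rounds is thus at least
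$$\frac Qk=\Omega\left(\frac{w^2\log N}{\log\lambda}\right).\tag{3}$$

A path that uses a link must traverse both adjoining leads. By Lemma 1 and the bound $n\le7N^2$, a path with at most $L\alpha^{-1}\log n$ edges therefore uses at most $C'L\log N$ links, for an absolute constant $C'\ge1$. The theorem follows from (3) with $\lambda=\min\{w,\lceil C'L\rceil\}$. □

### 2.2. Spreading the Endpoints

We now turn to the upper bound.

**Theorem 4.** *Let $G$ be an $n$-node graph with node expansion $\alpha$. Any matching of requests can be scheduled in $O(\alpha^{-2}\log n)$ rounds, so that the paths in each round are node-disjoint and have $O(\alpha^{-1}\log n)$ edges. The schedule can be found in deterministic polynomial time.*

For the rest of Section 2, $G$ has node expansion $\alpha$. In particular, it is connected. For a function $\ell$ on $V$ and a set or path $X$, we write $\ell(X)$ for the sum of $\ell$ over the nodes of $X$.

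The first step is to send flow from the endpoints of the requests to the uniform distribution. The following inequality will bound the dual of this flow problem. It is a mixed-norm relative of the inequalities for node expansion due to Bobkov et al. [2000] and Olesker-Taylor and Zanetti [2022].

**Lemma 5.** *Let $p:V\to\mathbb R_{\ge0}$ and $\eta\ge0$. Suppose that each node $v$ has an interval $[a_v,b_v]$ of length $p(v)+\eta$, and that adjacent nodes have intersecting intervals. Then every set $T$ of $q\ge1$ nodes satisfies*
$$\frac1q\sum_{v\in T}b_v-\frac1n\sum_{v\in V}a_v\le\frac{40\|p\|_2}{\alpha\sqrt q}+\frac{8\eta}{\alpha}\log\frac{2en}{q}.$$

**Proof.** Translate the intervals so that $0$ is a median of the numbers $a_v$. Then at most $n/2$ intervals lie strictly to the right of $0$, and at most $n/2$ lie strictly to the left.

For $t>0$, define
$$A_t=\{v:a_v>t\},\qquad C_t=\{v:a_v\le t\le b_v\}.$$
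We have $|A_t|\le n/2$ and $\Gamma(A_t)\subseteq C_t$, so $|C_t|\ge\alpha|A_t|$. Since $\alpha\le1$, this gives
$$|C_t|\ge\frac\alpha2\,|\{v:b_v\ge t\}|.\tag{4}$$

Number the nodes in nonincreasing order of $b_v$. Let $r_j$ be the value of $\max\{b_v,0\}$ at the $j$th node, and let $r_j=0$ for $j>n$.

If $r_{2j}<t<r_j$, then $|C_t|\ge\alpha j/2$ by (4). Moreover, every node of $C_t$ has number less than $2j$. Integrating over $t$ and applying the Cauchy–Schwarz inequality, we obtain
$$\frac{\alpha j}{2}(r_j-r_{2j})\le\sqrt{2j}\,\|p\|_2+2j\eta.$$
Divide by $\alpha j/2$, and sum the resulting inequalities for $j,2j,4j,\ldots$ up to $n$. This yields
$$r_j\le\frac{10\|p\|_2}{\alpha\sqrt j}+\frac{4\eta}{\alpha}\log\frac{2n}{j}\qquad(1\le j\le n).$$

Using $\sum_{j\le q}j^{-1/2}\le2\sqrt q$ and $q!\ge(q/e)^q$, we conclude that
$$\frac1q\sum_{v\in T}b_v\le\frac1q\sum_{j\le q}r_j\le\frac{20\|p\|_2}{\alpha\sqrt q}+\frac{4\eta}{\alpha}\log\frac{2en}{q}.$$
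By reflection, the same quantity bounds the average of $-a_v$ over any $q$ nodes. It therefore bounds the average of $-a_v$ over $V$. Adding the two bounds completes the proof. □

**Lemma 6.** *Let $T$ be a set of $2m\ge2$ nodes, and let $\mu=\lceil\log(en/m)\rceil$. There is a random path $P$ whose first node is uniform on $T$ and whose last node is uniform on $V$, such that the function $p(v)=\Pr[v\in P]$ satisfies*
$$\|p\|_2^2\le\frac{841}{\alpha^2m}\qquad\text{and}\qquad\|p\|_1\le\frac{408\mu}{\alpha}.$$
*For rational $\alpha$, the function $p$ can be computed in polynomial time.*

**Proof.** Put $q=2m$ and $\eta_0=1/(\alpha q\mu)$. Let $\sigma(v)=1/q$ for $v\in T$, and let $\sigma(v)=0$ otherwise.

Consider nonnegative flows $f$ on ordered pairs of adjacent nodes, with net outflow $\sigma(v)-1/n$ at each node $v$. Such flows exist because $G$ is connected. The *throughput* of $v$ is
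$$p(v)=\sigma(v)+\sum_u f(u,v)=\frac1n+\sum_u f(v,u).$$
Choose $f$ to minimize
$$\tfrac12\|p\|_2^2+\eta_0\|p\|_1.$$
This is a convex quadratic program. Such programs with rational data can be solved exactly in polynomial time [Kozlov et al. 1979].

The optimal flow is acyclic, since canceling a cycle would decrease the objective. We generate $P$ by starting at a node drawn from $\sigma$. At a node $v$, the path stops with probability $1/(np(v))$, and it moves to $u$ with probability $f(v,u)/p(v)$. Induction in topological order shows that $P$ visits $v$ with probability $p(v)$. Hence it stops at $v$ with probability $1/n$.

It remains to bound the norms. Let $\ell_0(v)=p(v)+\eta_0$. By first-order optimality, $f$ is a minimum-cost flow when the pair $(u,v)$ has cost $\ell_0(v)$. Linear programming duality supplies numbers $a_v$ such that
$$a_u-a_v\le\ell_0(v)\quad\text{for all adjacent }u,v,$$
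and
$$\sum_{u,v}\ell_0(v)f(u,v)=\frac1q\sum_{v\in T}a_v-\frac1n\sum_{v\in V}a_v.$$

Set $b_v=a_v+\ell_0(v)$. The dual constraints say that adjacent nodes have intersecting intervals $[a_v,b_v]$. Add $\sum_v\sigma(v)\ell_0(v)$ to both sides of the last equation and apply Lemma 5:
$$\|p\|_2^2+\eta_0\|p\|_1=\frac1q\sum_{v\in T}b_v-\frac1n\sum_{v\in V}a_v\le\frac{40\|p\|_2}{\alpha\sqrt q}+\frac8{\alpha^2q}.$$
With $x=\alpha\sqrt q\,\|p\|_2$ and $y=\alpha\|p\|_1/\mu$, this reads $x^2+y\le40x+8$. It follows that $x\le41$ and $y\le408$, which gives both bounds. □

### 2.3. Finding a Core of Small Diameter

The next lemma shows that most nodes remain close together after a small set has been deleted. The proof is a node version of the region-growing argument of Leighton and Rao [1999, Lemma 3], in the continuous form used by Garg et al. [1996].

**Lemma 7.** *Let $\ell$ be a positive function on $V$, and let $F\subseteq V$ satisfy $|F|\le\alpha n/40$. Put*
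$$\rho=\frac{80\,\ell(V)\ln(n+1)}{\alpha n}.$$
*There is a set $K\subseteq V-F$ with $|K|\ge9n/10$, any two nodes of which are joined in $G-F$ by a path of $\ell$-length at most $2\rho$.*

**Proof.** Starting with $G-F$, we repeatedly remove a ball and its boundary. Choose a node $r$ of the remaining graph. Let $d(v)$ be the least length of a path from $r$ to $v$ in that graph, counting both endpoints. For $t>0$, define
$$B_t=\{v:d(v)<t\},\qquad C_t=\{v:d(v)-\ell(v)<t\le d(v)\}.$$
Every remaining node adjacent to $B_t$ lies in $B_t\cup C_t$, and so does $r$. Let
$$W(t)=\frac{\ell(V)}n+\int_0^t|C_s|\,ds\le\frac{\ell(V)}n+\ell(B_t\cup C_t).$$

Since $W(\rho)\le(n+1)W(0)$, some $t\in(0,\rho]$ satisfies
$$|C_t|\le\frac{\ln(n+1)}{\rho}\,W(t).$$
Otherwise $\ln W$ would increase by more than $\ln(n+1)$ on this interval. We remove the ball $B_t$ and its boundary $C_t$, and continue until no node remains.

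There are at most $n$ steps, and the removed sets are disjoint. The boundaries therefore contain at most $2\ell(V)\ln(n+1)/\rho=\alpha n/40$ nodes in total. Let $Z$ be the union of $F$ and the boundaries, so that $|Z|\le\alpha n/20$.

Every union $U$ of balls has $\Gamma(U)\subseteq Z$. By expansion,
$$|U|\le n/2\quad\text{implies}\quad|U|\le n/20.\tag{5}$$
Suppose that no ball has more than $n/2$ nodes. Then every ball has at most $n/20$ nodes. Adding balls one at a time produces a union of size in $(n/20,n/10]$, contrary to (5).

Thus some ball $K$ has more than $n/2$ nodes. By (5), the other balls have at most $n/20$ nodes in total, and hence $|K|\ge9n/10$. Any two nodes of $K$ can be joined through its center. □

### 2.4. Building the Rounds

We can now construct one large round from any matching.

**Lemma 8.** *Given a matching of $m\ge1$ requests, let*
$$\mu=\lceil\log(en/m)\rceil,\qquad k=\min\left\{m,\ \frac{n}{\mu\lceil\log n\rceil}\right\}.$$
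*For rational $\alpha$, one can find in polynomial time a nonempty round with $\Omega(\alpha^2k)$ requests, whose paths are node-disjoint and have $O(\alpha^{-1}\log n)$ edges.*

**Proof.** Apply Lemma 6 to the set $T$ of endpoints of the requests, obtaining $P$ and $p$. Define
$$\eta=\frac1{\alpha k\lceil\log n\rceil},\qquad\ell(v)=p(v)+\eta.$$
The choice of $k$ gives $\eta n\ge\mu/\alpha$. Consequently $\eta\ge1/(\alpha n)$ and $\ell(V)\le409\eta n$. The radius in Lemma 7 thus satisfies $\rho=O(1/(\alpha^2k))$.

Since $k\le m$ and $\mu=O(\log n)$, Lemma 6 also gives
$$\mathbb E[\ell(P)]=\|p\|_2^2+\eta\|p\|_1=O\left(\frac1{\alpha^2k}\right).$$
Set
$$D=8\,\mathbb E[\ell(P)]+2\rho=O\left(\frac1{\alpha^2k}\right).$$

The algorithm maintains the set $F$ of used nodes, which is initially empty. While $\ell(F)\le1/40$, it finds a path of minimum $\ell$-length among all paths in $G-F$ that join the two nodes of a request. It adds this path to the round and adds its nodes to $F$.

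We claim that each iteration finds a path of length at most $D$. At the start of an iteration,
$$|F|\le\ell(F)/\eta\le\alpha n/40,$$
so Lemma 7 provides a core $K$. The random path $P$ satisfies
$$\Pr[P\text{ meets }F]\le p(F)\le\frac1{40},$$
$$\Pr[P\text{ ends outside }K]\le\frac1{10},$$
$$\Pr\bigl[\ell(P)>4\,\mathbb E[\ell(P)]\bigr]\le\frac14.$$

These probabilities sum to less than $1/2$, and the first node of $P$ is uniform on $T$. Hence more than half the nodes of $T$ have a path to $K$ in $G-F$ of length at most $4\,\mathbb E[\ell(P)]$.

Some request therefore has such a path from each of its endpoints. This request has not yet been routed, since its endpoints are outside $F$. Joining the two paths by Lemma 7 gives a walk in $G-F$ of length at most $D$. The walk contains the required path, and the claim follows.

The algorithm stops with $\ell(F)>1/40$, so it selects more than $1/(40D)=\Omega(\alpha^2k)$ paths. They are node-disjoint by construction. Each has at most $D/\eta=O(\alpha^{-1}\log n)$ nodes. □

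**Proof of Theorem 4.** Round $\alpha$ down to a power of 2, and apply Lemma 8 repeatedly to the requests that remain. For $j\ge1$, let *phase $j$* consist of the rounds that begin with
$$n2^{-j-1}<m\le n2^{-j}$$
remaining requests. In this phase $\mu=O(j)$, so each round removes
$$\Omega\left(\alpha^2\min\left\{n2^{-j},\ \frac n{j\log n}\right\}\right)$$
requests. Phase $j$ therefore has $O(\alpha^{-2}(1+j2^{-j}\log n))$ rounds.

There are at most $\log n$ phases, and $\sum_j j2^{-j}=2$. The total is $O(\alpha^{-2}\log n)$ rounds.

The algorithm need not be told the expansion. It can try $\alpha=1,\frac12,\frac14,\ldots$, and stop at the first value for which it produces a schedule that meets the two stated bounds. This value is at least half the true one. □

## 3. Applications

**3.1. Bounded-Degree Networks.** A graph with flux $\alpha$ and maximum degree $\Delta$ has node expansion $\alpha/\Delta$. Theorems 3 and 4 thus give the following result.

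**Corollary 9.** *In a bounded-degree graph with flux $\alpha$, every permutation can be routed in $O(\alpha^{-2}\log n)$ rounds along paths with $O(\alpha^{-1}\log n)$ edges. For paths of this length, the number of rounds is optimal in the worst case, up to a constant factor, for flux of every order between $n^{-1/5}$ and a constant.*

**3.2. Expanders of Any Strength.** When the flux is bounded below by a constant, the bound is tight in each individual graph, and no restriction on path length is needed.

**Corollary 10.** *Fix $\Delta$ and $\alpha_0>0$. In every $n$-node graph with maximum degree at most $\Delta$ and flux at least $\alpha_0$:*

1. *the worst permutation needs $\Theta(\log n)$ rounds;*
2. *routing all pairs of nodes needs $\Theta(n\log n)$ rounds; and*
3. *a constant fraction of any matching of $O(n/(\log n\log\log n))$ requests can be routed in one round of node-disjoint paths.*

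**Proof.** The upper bounds in (1) and (2) follow from Theorem 4, since all pairs can be divided into at most $n$ matchings.

The average distance in a bounded-degree graph is $\Omega(\log n)$, and a round uses only $O(n)$ edges. This proves the lower bound in (2). Applied to a random permutation, it also proves the lower bound in (1).

For (3), the hypothesis implies $m\mu\log n=O(n)$. Hence $k=\Omega(m)$ in Lemma 8. □

**3.3. Networks of Arbitrary Degree.** A node of high degree can take part in many requests. Let $\mathrm{vol}(U)$ be the sum of the degrees in $U$, and let $M=\mathrm{vol}(V)$. A connected graph has *conductance* $\phi\in(0,1]$ if every $U\subseteq V$ satisfies
$$|\langle U,\bar U\rangle|\ge\phi\min\{\mathrm{vol}(U),\mathrm{vol}(\bar U)\}.$$

**Corollary 11.** *Suppose that $G$ is connected with conductance $\phi$, and that each node $v$ belongs to at most $\deg(v)$ requests. The requests can be scheduled in polynomial time in $O(\phi^{-2}\log M)$ rounds of edge-disjoint paths, each with $O(\phi^{-1}\log M)$ edges.*

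**Proof.** Form a graph $G'$ whose $M$ nodes are the half-edges of $G$. Two half-edges are adjacent if they belong to the same edge or the same node.

Assign the request endpoints at each node to distinct half-edges there. The requests become a matching in $G'$, and node-disjoint paths in $G'$ project to edge-disjoint walks in $G$. By Theorem 4, it suffices to show that $G'$ has node expansion $\phi/2$.

Let $S$ be a set of at most $M/2$ half-edges, and let $U$ be the set of nodes at which they lie. Every half-edge at $U$ belongs to $S\cup\Gamma(S)$. If $\mathrm{vol}(U)\ge3|S|/2$, then $|\Gamma(S)|\ge|S|/2$.

Otherwise $\mathrm{vol}(U)\ge|S|$ and $\mathrm{vol}(\bar U)\ge M/4\ge|S|/2$. At least $\phi|S|/2$ edges then leave $U$. Each has a half-edge in $\Gamma(S)$: its outer half if its inner half is in $S$, and its inner half otherwise. □

## 4. Remarks and Open Questions

The lower bound depends on the fact that an edge carries only one path in a round. If each edge can carry one path in each direction, the upper bounds still hold. The paths may then cross inside a tile, however, and Lemma 2 no longer applies.

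Three questions remain.

1. **Do long paths help in the worst case?** In the range of Theorem 3, allowing paths to be longer by a factor of $L$ saves at most a factor of $O(\log L)$ in the number of rounds. We do not know whether every bounded-degree graph with flux $\alpha\le1/2$ admits schedules with $O(\alpha^{-2}\log n/\log(1/\alpha))$ rounds.

2. **Can the requests be handled on-line?** The lengths used in Lemma 8 depend on the entire set of remaining requests.

3. **Is there a spectral strengthening?** Suppose that the random walk on a bounded-degree graph has spectral gap $\gamma$. A bound of $O(\gamma^{-1}\log n)$ rounds would imply the bound on rounds in Corollary 9, by Cheeger's inequality.
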